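\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}

\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\mge}{\succcurlyeq}
\newcommand{\mle}{\preccurlyeq}
\newcommand{\om}{\omega}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}

\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Super-Resolution of Signed Spikes by Non-Separable Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
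\maketitle

\begin{abstract}
This paper gives a convex method for deconvolving spikes of arbitrary sign that lie closer together than the Rayleigh length, where L1-norm regularization fails. Suppose the filter passes the band $\abs{\om}\le\pi/M$, and any $2\rho rM$ consecutive samples contain at most $r$ spikes, with $\rho>1$. We construct a non-separable non-convex penalty for which the objective function is convex and the error of every minimizer is at most $(CM)^{2r-1}$ times the norm of the noise. The constant $C$ depends only on $\rho$. No estimator can improve the exponent or the density threshold. The minimizer is found by a semidefinite program whose size does not depend on $r$. We extend the result to arbitrarily fine grids, to images, and to shift-invariant penalties on short windows.
\end{abstract}

\section{Introduction}

The $\ell_1$ norm is known to succeed at sparse deconvolution in two situations: when the spikes are separated by a multiple of the Rayleigh length \cite{CFG,BFG}, and when they all have the same sign \cite{MC}. When spikes of opposite sign are close together it fails, even without noise \cite{DP}. This case arises, for example, when a thin layer returns two echoes of opposite polarity. The data still determine the signal stably \cite{Donoho}, but the general proof of this fact yields only an exhaustive search over supports.

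An objective function can be convex although its penalty is not \cite{BZ,Nikolova}. Selesnick and Bayram \cite{SB} showed that this idea applies to non-invertible filters if the penalty is non-separable. They noted that their bivariate penalty gains little or nothing when the filter is Gaussian or has several nulls, and they asked for $K$-variate penalties to treat such filters. The multivariate penalties of \cite{SF,GMC} keep the form of \cite{SB}: the $\ell_1$ norm plus a smooth concave function. For a band-limited filter, all penalties of that form inherit the resolution limit of the $\ell_1$ norm (Sec.~\ref{sec:concave}).

In this paper, we show that convexity of the objective function imposes no such limit. We construct a non-separable penalty, defined by three linear matrix inequalities, that keeps the objective function convex and resolves clusters of signed spikes at the minimax rate. The guarantee involves neither the amplitudes of the spikes nor their total number, and it holds at every spike density below the critical one.

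\subsection{Basic problem statement}

We observe
\begin{equation}\label{eq:model}
y=Hx+w,\qquad x\in\RR^N,
\end{equation}
where $H$ is linear convolution with a finite-energy impulse response and $w$ is arbitrary noise of finite energy. For some $M\ge1$, the frequency response satisfies
\begin{equation}\label{eq:band}
\abs{H(\om)}^2\ge M\quad\text{for }\abs{\om}\le\pi/M .
\end{equation}
Nothing is assumed outside this band. The \emph{ideal filter} has equality in \eqref{eq:band} and is zero elsewhere; its impulse response has unit energy. Gaussian and moving average filters satisfy \eqref{eq:band} after scaling. The number $M$ is the Rayleigh length in samples, also called the super-resolution factor.

Let $\Sigma(r,L)$ be the set of signals whose non-zero samples $t_1<t_2<\cdots$ satisfy $t_{i+r}-t_i\ge L$ for all $i$. Such a signal has at most $r$ spikes in any $L$ consecutive samples. They may be adjacent and of any sign. We assume
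\begin{equation}\label{eq:density}
L\ge 2\rho\, rM\quad\text{for some }\rho>1 .
\end{equation}
Our aim is a penalty $\psi$ such that
\begin{equation}\label{eq:F}
F(u)=\half\norm{y-Hu}_2^2+\lam\,\psi(u),\qquad \lam>0,
\end{equation}
is convex, can be minimized in polynomial time, and has minimizers $\hat x$ satisfying
\begin{equation}\label{eq:goal}
\norm{\hat x-x}_2\le (CM)^{2r-1}\norm{w}_2
\quad\text{for all $x\in\Sigma(r,L)$ and all $w$},
\end{equation}
with $C$ depending only on $\rho$. This is achieved in Theorem~\ref{thm:main}. Proposition~\ref{prop:lower} shows that \eqref{eq:density} and \eqref{eq:goal} are sharp.

\subsection{Related work}

Donoho \cite{Donoho} introduced this signal class, found the density threshold, and placed the exponent of noise amplification between $2r-1$ and $2r+1$. Demanet and Nguyen \cite{DN} showed that it is $2r-1$ for signals with $r$ spikes in all. Neither paper gives an efficient estimator. For \emph{positive} spikes, Morgenshtern and Cand\`es \cite{MC} obtain amplification $M^{2r}$ in the $\ell_1$ norm by linear programming, at a smaller density.

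Clusters of signed spikes are usually treated by algebraic methods such as Prony's method, MUSIC, and ESPRIT. Sharp rates are known for these methods and for the off-grid problem \cite{LL,LLF,BGY,KDB}. Those guarantees assume that the noise is small relative to the weakest spike, and they depend on the total number of spikes.

Several convex methods avoid a separation condition. They include Hankel matrix completion for strongly damped exponentials \cite{UC}, convex envelopes of rank constraints \cite{ACO}, atomic norms with weights adapted to the signal \cite{Yang}, and adaptive filters that denoise the observed band \cite{Ostrovskii}. They do not give \eqref{eq:goal}. Quadratic envelopes of sparsity constraints \cite{CGO} need only a restricted eigenvalue condition, but their objective function is not convex. To our knowledge, no polynomial-time estimator, convex or not, was previously known to satisfy \eqref{eq:goal}.

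We borrow three ideas. Penalties derived from a semidefinite lifting of sparse regression appear in \cite{DCL,AG}. Multiplying by a function that vanishes on the support is the basis of Prony's method and of decoding by error-correcting pairs \cite{Pellikaan}. The diagonal of the Schur complement in Lemma~\ref{lem:key} is the null spectrum of MUSIC \cite{Schmidt}. The new ingredients are the constraint in Definition~\ref{def:cone} and the inequality in Lemma~\ref{lem:key}.

\subsection{Notation}

The entrywise product of matrices is $A\circ B$, and $\ip{A}{B}=\trace(A^*B)$. The diagonal part of $Z$ is $\Diag(Z)$, and $e_t$ is the $t$-th unit vector. We write $A\mge B$ when $A-B$ is positive semidefinite. We often use the Schur product theorem: $A\circ B\mge0$ if $A,B\mge0$. A set is $L$-separated if its distinct points are at distance at least $L$. Signals are zero outside their index range.

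\section{A Convex Cone of Matrices}
\label{sec:cone}

Let $P$ be a real positive semidefinite $N\times N$ matrix with unit diagonal, and let $0<\alpha\le1\le\beta$. Write $P_S$ for the principal submatrix on a set $S$. We call $S$ \emph{admissible} if $\alpha I\mle P_S\mle\beta I$. The empty set is admissible. We also set
\[
\gamma(S)=\min_{1\le t\le N}\lambda_{\min}\bigl(P_{S\cup\{t\}}\bigr)\in[0,1].
\]

\begin{defn}\label{def:cone}
The cone $\cone$ consists of the real symmetric matrices $Z$ such that
\begin{equation}\label{eq:cone}
\alpha\Diag(Z)\mle P\circ Z\mle\beta\Diag(Z).
\end{equation}
\end{defn}

The cone is closed and convex, and it contains all non-negative diagonal matrices. Since $P\circ xx\tr=\diag(x)\,P\diag(x)$, we have $xx\tr\in\cone$ exactly when the support of $x$ is admissible. Thus a combinatorial condition on $x$ becomes a convex condition on $xx\tr$.

The next lemma is the key to all that follows. It places no restriction on the ratio $\beta/\alpha$.

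\begin{lemma}\label{lem:key}
Let $x$ have admissible support $S$. Let $u\in\RR^N$ and $Z\in\cone$ with $Z\mge uu\tr$. Set
\begin{equation}\label{eq:E}
E=Z-uu\tr+(u-x)(u-x)\tr,\qquad \eps^2=\ip{P\circ P}{E}.
\end{equation}
Then
\[
\alpha\,\gamma(S)\trace E\le2\beta\,\eps^2 .
\]
\end{lemma}

\begin{proof}
We may assume $\gamma=\gamma(S)>0$. Since $E\mge0$, the formula $[f]^2=f^*(P\circ E)f$ defines a seminorm on $\mathbb{C}^N$. The matrix $E=Z-ux\tr-xu\tr+xx\tr$ agrees with $Z$ outside the rows and columns in $S$. Hence \eqref{eq:cone} gives
\begin{equation}\label{eq:off}
\alpha\sum_tE_{tt}\abs{f(t)}^2\le[f]^2\le\beta\sum_tE_{tt}\abs{f(t)}^2
\quad\text{if $f$ vanishes on $S$.}
\end{equation}

Let $P_{\bullet S}$ consist of the columns of $P$ in $S$, and let $\ell_s$, $s\in S$, be the columns of $P_{\bullet S}P_S^{-1}$. Then $\ell_s-e_s$ vanishes on $S$. The Schur complement $R=P-P_{\bullet S}P_S^{-1}P_{\bullet S}\tr$ is positive semidefinite, and its rows in $S$ are zero. So $R=\sum_if_if_i\tr$, where each $f_i$ vanishes on $S$. Since $S$ is admissible,
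\begin{equation}\label{eq:split}
\sum_if_if_i\tr+\alpha\sum_{s\in S}\ell_s\ell_s\tr\ \mle\ P\ \mle\ \sum_if_if_i\tr+\beta\sum_{s\in S}\ell_s\ell_s\tr .
\end{equation}
Take the inner product of the left inequality with $P\circ E$. Using $\ip{P}{P\circ E}=\eps^2$ and \eqref{eq:off}, we obtain
\begin{equation}\label{eq:AB}
A+B\le\eps^2/\alpha,\qquad\text{where}\quad A=\sum_{t\notin S}R_{tt}E_{tt},\quad B=\sum_{s\in S}[\ell_s]^2 .
\end{equation}

For $t\notin S$, direct expansion shows that
\begin{equation}\label{eq:v}
v\tr Pv=R_{tt}\quad\text{for}\quad v=e_t-\sum_{s\in S}\ell_s(t)\,e_s .
\end{equation}
Therefore $1+\sum_s\ell_s(t)^2\le R_{tt}/\gamma$. For $s\in S$, the upper bound in \eqref{eq:off} gives
\[
E_{ss}=[e_s]^2\le2[\ell_s]^2+2[\ell_s-e_s]^2\le2[\ell_s]^2+2\beta\sum_{t\notin S}\ell_s(t)^2E_{tt}.
\]
Summing the diagonal of $E$,
\[
\trace E\le2B+\sum_{t\notin S}\Bigl(1+2\beta\sum_{s\in S}\ell_s(t)^2\Bigr)E_{tt}\le\frac{2\beta}{\gamma}(A+B).
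\]
Now use \eqref{eq:AB}.
\end{proof}

\section{Multivariate Penalties}

\begin{defn}\label{def:pen}
For $P$, $\alpha$, $\beta$ as in Sec.~\ref{sec:cone}, define $\psi\colon\RR^N\to\RR$ by
\begin{equation}\label{eq:psi}
\psi(u)=\half\min\bigl\{\ip{P\circ P}{Z-uu\tr}\ :\ Z\in\cone,\ Z\mge uu\tr\bigr\}.
\end{equation}
\end{defn}

The matrix $Z=\norm{u}_1\diag(\abs{u})$ is feasible, by the Cauchy--Schwarz inequality. The minimum is attained because every $Z\in\cone$ satisfies
\begin{equation}\label{eq:coercive}
\ip{P\circ P}{Z}=\ip{P}{P\circ Z}\ge\alpha\trace Z .
\end{equation}
The penalty is non-negative. It vanishes on every signal with admissible support, so it does not shrink such signals.

As an example, take $N=2$, $P_{12}=q\neq0$, and $\alpha=\beta=1$. Then $Z$ must be diagonal, and $\psi(u)=\abs{u_1u_2}-q^2u_1u_2$. Like the bivariate penalty of \cite{SB}, this function is non-convex and treats equal and opposite signs differently.

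\begin{theorem}\label{thm:convex}
Let $H$ be any linear operator, and let $\psi$ be the penalty in Definition~\ref{def:pen}. If
\begin{equation}\label{eq:cvx}
\lam\,P\circ P\mle H\tr H,
\end{equation}
then $F$ in \eqref{eq:F} is convex and has a minimizer.
\end{theorem}

\begin{proof}
Let $g(u)=\psi(u)+\half u\tr(P\circ P)u$. The set of pairs $(u,Z)$ feasible in \eqref{eq:psi} is convex, and $g(u)$ is the minimum over $Z$ of a linear function. Hence $g$ is convex. By \eqref{eq:cvx}, $F-\lam g$ is a convex quadratic function. Finally, $g(u)\ge\alpha\norm{u}_2^2/2$ by \eqref{eq:coercive}, so $F$ is coercive.
\end{proof}

\subsection{Concave corrections of the L1 norm}
\label{sec:concave}

The following observation explains why we depart from the form of the penalties in \cite{SB,SF,GMC}.

\begin{lemma}\label{lem:concave}
Let $\psi(u)=\norm{u}_1+\Theta(u)$, where $\Theta$ is even, concave, and differentiable. If $F$ in \eqref{eq:F} is convex, then each minimizer $\hat x$ has the least $\ell_1$ norm among all $u$ with $Hu=H\hat x$.
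\end{lemma}

\begin{proof}
Let $Hv=0$. The function $t\mapsto\Theta(u+tv)$ is concave, and it is convex on each interval where $\norm{u+tv}_1$ is affine. Being differentiable, it is affine on $\RR$. For $u=0$ it is even, hence constant. For any $u$ it is then bounded below by $\half\Theta(2u)+\half\Theta(2tv)=\half\Theta(2u)+\half\Theta(0)$, so it is again constant. Thus only the $\ell_1$ term of $F$ varies along the null space of $H$.
\end{proof}

Consider circular convolution with the ideal filter, and the dipole $x=e_1-e_2$. Let $\phi$ be a real Schwartz function whose Fourier transform is $1$ on $[-\pi,\pi]$ and $0$ outside $[-2\pi,2\pi]$. For $M\ge2$, filtering $x$ by $\phi(n/M)/M$ leaves $Hx$ unchanged and gives a signal of $\ell_1$ norm at most $\norm{\phi'}_1/M$. So for large $M$, no penalty covered by Lemma~\ref{lem:concave} returns the dipole, whatever the data.

\section{Sparse Reconstruction}

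\subsection{Error bound}

\begin{theorem}\label{thm:general}
Let $H$ satisfy \eqref{eq:cvx}, and let $\psi$ be the penalty in Definition~\ref{def:pen}. Let $y=Hx+w$, where $x$ has admissible support $S$, $\gamma(S)>0$, and $\norm{w}_2\le\delta$. Then every $\hat x$ with $F(\hat x)\le\delta^2/2$, and in particular every minimizer of $F$, satisfies
\[
\norm{\hat x-x}_2^2\le\frac{8\beta}{\lam\,\alpha\,\gamma(S)}\,\delta^2 .
\]
\end{theorem}

\begin{proof}
Minimizers qualify because $F(x)=\norm{w}_2^2/2$. Let $Z$ attain the minimum in \eqref{eq:psi} at $u=\hat x$, and define $E$ and $\eps$ by \eqref{eq:E}. Put $d=\hat x-x$ and $\zeta=\norm{y-H\hat x}_2$. Then $\zeta^2+2\lam\psi(\hat x)\le\delta^2$, so $\zeta\le\delta$. Also $\norm{Hd}_2\le\delta+\zeta$. By \eqref{eq:cvx},
\begin{equation}\label{eq:eps}
\lam\eps^2\le2\lam\psi(\hat x)+\norm{Hd}_2^2\le\delta^2-\zeta^2+(\delta+\zeta)^2\le4\delta^2 .
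\end{equation}
Since $\norm{d}_2^2\le\trace E$, the result follows from Lemma~\ref{lem:key}.
\end{proof}

\subsection{Sparse deconvolution}

For deconvolution, we take $P$ to be a low-pass filter with \emph{half} the bandwidth of $H$. Then $P\circ P$ fills the passband. We define $P$ in any dimension $p$, for later use with images. Let $k_\Omega(t)$ be the average of $\mathrm{e}^{\mathrm{j}\om\cdot t}$ over the ball $\abs{\om}\le\Omega$ in $\RR^p$, and set
\begin{equation}\label{eq:P}
P_{st}=k_{\pi/2}\bigl((s-t)/M\bigr).
\end{equation}
For $p=1$, this is $P_{st}=\operatorname{sinc}\bigl((s-t)/(2M)\bigr)$, where $\operatorname{sinc}(t)=\sin(\pi t)/(\pi t)$.

The following lemma bounds the eigenvalues in Theorem~\ref{thm:general}. Bounds of this kind are known \cite{BKL,LL}; the form needed here is proven in Appendix~\ref{app:eig}. The constant $\kappa_p$ is specified there, and $\kappa_1=1$.

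\begin{lemma}\label{lem:eig}
Let $\rho>1$. There is $c\in(0,\half]$, depending only on $\rho$ if $p=1$ and on $(\rho,p,r)$ otherwise, with the following property. Let $1\le b\le M$ and set
\begin{equation}\label{eq:param}
\alpha=c^{\,r}(b/M)^{2r-2},\qquad\beta=r/c .
\end{equation}
Let the finite set $S\subset\ZZ^p$ be $b$-separated and a union of $r$ sets, each $(2\kappa_p\rho rM)$-separated. Then, for $P$ in \eqref{eq:P}:
\begin{enumerate}
\item[(a)] $S$ is admissible.
\item[(b)] If $v$ is supported on $S\cup\{t\}$, then $v\tr Pv\ge\alpha\sum_{s\in S}\min\{1,\abs{s-t}/M\}^2\,v_s^2$.
\item[(c)] If $b=1$, then $\gamma(S)\ge\alpha/M^2$.
\end{enumerate}
\end{lemma}

We now obtain the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:band} and \eqref{eq:density}. Let $\psi$ be the penalty in Definition~\ref{def:pen}, with $P$ given by \eqref{eq:P} and $\alpha,\beta$ given by \eqref{eq:param} for $b=1$. Let $\lam=1/2$. Then $F$ in \eqref{eq:F} is convex. For every $N$, every $x\in\Sigma(r,L)$, and every $w$, each minimizer $\hat x$ of $F$ satisfies
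\[
\norm{\hat x-x}_2\le(CM)^{2r-1}\norm{w}_2,
\]
where $C$ depends only on $\rho$. In particular, $x$ is the unique minimizer when $w=0$.
\end{theorem}

\begin{proof}
If $u$ has Fourier transform $U$, then
\begin{equation}\label{eq:tri}
u^*(P\circ P)u=\int\abs{U(\om)}^2\Lambda_M(\om)\,d\om,\qquad
\Lambda_M(\om)=\frac M\pi\Bigl(1-\frac{M\abs{\om}}{\pi}\Bigr)_+ .
\end{equation}
By \eqref{eq:band}, this is at most $2\norm{Hu}_2^2$. So \eqref{eq:cvx} holds and $F$ is convex.

Taking every $r$-th spike splits the support of $x$ into $r$ sets that are $L$-separated. Lemma~\ref{lem:eig} and Theorem~\ref{thm:general} give
\[
\norm{\hat x-x}_2\le\frac{4\sqrt\beta\,M}{\alpha}\norm{w}_2=4\sqrt{r/c}\;c^{-r}M^{2r-1}\norm{w}_2 .
\]
The factor $4\sqrt{r/c}\;c^{-r}$ is at most $C^{2r-1}$ with $C=4c^{-3/2}$.
\end{proof}

\subsection{Optimality}

The following obstructions are those of \cite{Donoho,DN}. We include the short proof to match our normalization.

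\begin{prop}\label{prop:lower}
Let $H$ be the ideal filter. Consider the worst error of any estimator over $x\in\Sigma(r,L)$ and $\norm{w}_2\le\delta$, with $\delta>0$.
\begin{enumerate}
\item[(a)] If $N\ge2r$, it is at least $(M/\pi)^{2r-1}\delta$.
\item[(b)] If $L\le2rm$ for an integer $m<M$, it tends to infinity with $N$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $d=x-x'$ with $x,x'\in\Sigma(r,L)$, and scale both so that $\norm{Hd}_2=2\delta$. The data $H(x+x')/2$ are consistent with both signals. So the worst error is at least $\delta\norm{d}_2/\norm{Hd}_2$.

For (a), let $d$ have Fourier transform $D(\om)=(1-\mathrm{e}^{-\mathrm{j}\om})^{2r-1}$, up to a shift. It has $2r$ non-zero samples, $\norm{d}_2\ge1$, and $\norm{Hd}_2\le(\pi/M)^{2r-1}$.

For (b), let $d$ consist of $n$ unit spikes of alternating sign with spacing $m$. Its positive and negative parts lie in $\Sigma(r,L)$. On the passband, $\abs{D(\om)}\le1/\cos(\pi m/(2M))$ for every $n$, while $\norm{d}_2=\sqrt n$.
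\end{proof}

\subsection{Fine grids}

If the spikes are at least $b$ samples apart, then the relevant super-resolution factor is $M/b$. The next theorem, proven in Appendix~\ref{app:fine}, bounds the error at that resolution.

\begin{theorem}\label{thm:fine}
In Theorem~\ref{thm:main}, suppose also that the support of $x$ is $b$-separated, where $1\le b\le M$, and use this $b$ in \eqref{eq:param}. Then the Fourier transform $D$ of $\hat x-x$ satisfies
\[
\Bigl(\frac b{2\pi}\int_{-\pi/b}^{\pi/b}\abs{D(\om)}^2\,d\om\Bigr)^{1/2}\le(CM/b)^{2r-1}\norm{w}_2,
\]
where $C$ depends only on $\rho$.
\end{theorem}

Refining the grid increases $M$ and $b$ in proportion and leaves this bound unchanged. Off-grid spikes can therefore be rounded to a fine grid, with the resulting change in the data counted as noise.

\subsection{Images}

\begin{theorem}\label{thm:images}
Let $H$ be a convolution on $\ZZ^p$ with $\abs{H(\om)}^2\ge M^p$ for $\abs{\om}\le\pi/M$. Use \eqref{eq:P} and \eqref{eq:param} with $b=1$, and let $\lam=V_p/4^p$, where $V_p$ is the volume of the unit ball. Then $F$ is convex. If the support of $x$ is a union of $r$ sets, each $(2\kappa_p\rho rM)$-separated with $\rho>1$, then each minimizer satisfies
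\[
\norm{\hat x-x}_2\le C(\rho,p,r)\,M^{2r-1}\norm{w}_2 .
\]
\end{theorem}

\begin{proof}
The first identity in \eqref{eq:tri} holds with $\Lambda_M$ replaced by the self-convolution of the uniform density on the ball of radius $\pi/(2M)$. This function is supported in the passband and is at most $(2M/\pi)^p/V_p$. So \eqref{eq:cvx} holds. Apply Theorem~\ref{thm:convex}, Lemma~\ref{lem:eig}, and Theorem~\ref{thm:general}.
\end{proof}

Placing the spikes of Proposition~\ref{prop:lower}(a) along one axis shows that the exponent is again sharp.

\section{$K$-Variate Penalties}
\label{sec:local}

The penalty \eqref{eq:psi} couples all $N$ samples. We now obtain the same guarantee from a sum of shifts of one $K$-variate penalty, which is the form requested in \cite{SB}.

In \cite{SB}, convexity is certified by a trigonometric polynomial lying between $0$ and $\abs{H(\om)}^2$. For a band-limited filter, the only such polynomial is zero. Lemma~\ref{lem:key} allows us to use one that is slightly \emph{negative} in the stopband.

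Let $M'=\sqrt\rho\,M$. Define the $K\times K$ matrix $P$ and the parameters $\alpha,\beta$ by \eqref{eq:P} and \eqref{eq:param}, with $b=1$ and with $(M',\sqrt\rho)$ in place of $(M,\rho)$. Set
\[
\tau=\frac{\alpha^2}{4\beta M'^2},\qquad Q=P\circ P-\tau I,
\]
and define $\psi_K\colon\RR^K\to\RR$ by \eqref{eq:psi} with $Q$ in place of $P\circ P$. For a window $\chi\in\RR^K$, let $W_nu=(\chi_1u_{n+1},\dots,\chi_Ku_{n+K})$.

\begin{theorem}\label{thm:local}
Assume \eqref{eq:band} and \eqref{eq:density}, and let $\lam=1/(4\sqrt\rho)$. There is a window of length $K\le CrM\log(2M)$, independent of $N$, such that
\[
F_K(u)=\half\norm{y-Hu}_2^2+\lam\sum_n\psi_K(W_nu)
\]
is convex and has a minimizer, and every minimizer satisfies \eqref{eq:goal}. The constants depend only on $\rho$.
\end{theorem}

The theorem is proven in Appendix~\ref{app:local}.

\section{Algorithms}

Minimizing $F$ amounts to the semidefinite program
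\begin{align*}
\min_{u,\,Z}\quad&\half u\tr(H\tr H-\lam P\circ P)u-y\tr Hu+\tfrac\lam2\ip{P\circ P}{Z}\\
\text{subject to}\quad&\begin{bmatrix}1&u\tr\\u&Z\end{bmatrix}\mge0,\qquad
\alpha\Diag(Z)\mle P\circ Z\mle\beta\Diag(Z).
\end{align*}
It has three matrix inequalities of order at most $N+1$, whatever the value of $r$. With the parameters \eqref{eq:param}, the point $(0,I)$ is strictly feasible with margin at least $1/2$. Lemma~\ref{lem:key} and \eqref{eq:eps}, applied with $x=0$ and $w=y$, give $\trace Z\le8\beta\norm{y}_2^2/(\lam\alpha)$ at an optimum.

An interior-point method \cite{NN} therefore needs a number of arithmetic operations that is polynomial in $N$, in $\log(\beta/\alpha)=O(r\log(2M))$, and in the number of digits of accuracy. Exact minimization is unnecessary, since Theorem~\ref{thm:general} applies to any point with $F(\hat x)\le\delta^2/2$. For $F_K$, the matrix inequalities have order at most $K+1$, and their number grows linearly with $N$.

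If a noise bound $\delta$ and a valid $\beta$ are known, then $\alpha$ can be chosen from the data. Try $\alpha=1,\frac12,\frac14,\dots$ and stop when $\min F\le\delta^2/2$. This occurs no later than the first value $\alpha_0\le\lambda_{\min}(P_S)$. The penalty is non-decreasing in $\alpha$, so Theorem~\ref{thm:general} applies to the output with $\alpha_0\ge\lambda_{\min}(P_S)/2$. The error bound thus adapts to the actual support.

\section{Limitations}

The results concern worst-case noise. The constant $C$ has not been optimized, and our bound on it diverges as $\rho\to1$. The exponent is sharp for the ideal filter, but a filter with substantial response outside the band may allow a better one. In two or more dimensions, we do not claim that the density condition is sharp.

With noise, $\hat x$ need not be exactly sparse. Thresholding recovers the support when all amplitudes exceed twice the error bound.

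The computational claim is theoretical, and no numerical experiments are reported here. Semidefinite programming costs much more than iterative thresholding, and a small $\alpha$ calls for high precision.

\section{Conclusion}

Convex sparse deconvolution needs neither separation nor positivity of the spikes. A non-separable penalty, built from the entrywise product with a half-band filter, keeps the objective function convex and attains the minimax noise amplification $M^{2r-1}$ at every subcritical density. The penalty can be restricted to windows whose length is independent of the signal length. It applies to Gaussian filters and to filters with any number of nulls outside a low-pass band, the cases left open in \cite{SB}.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:eig}}
\label{app:eig}

We use Ingham's inequalities \cite{Ingham} and their multivariate form \cite[Ch.~8]{KL}. There is $\kappa=\kappa_p\ge1$, with $\kappa_1=1$, for which the following hold for finite sets $T\subset\RR^p$.
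\begin{enumerate}
\item[(I1)] If $T$ is $L$-separated, $\theta>1$, and $\Omega=\theta\pi\kappa/L$, then $[k_\Omega(s-t)]_{s,t\in T}\mge c_0I$, where $c_0>0$ depends only on $\theta$ and $p$.
\item[(I2)] If $T$ is $1$-separated, then $[k_{\pi/2}(s-t)]_{s,t\in T}\mle C_0I$, where $C_0$ depends only on $p$.
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:eig}]
Divide all positions by $M$, so that $P$ is the kernel $k_{\pi/2}$. Put
\[
\Delta=b/M,\quad L=2\kappa\rho r,\quad\theta=\sqrt\rho,\quad
\Omega=\frac{\theta\pi\kappa}{L}=\frac{\pi}{2\theta r},\quad\Omega_0=\frac\pi2\Bigl(1-\frac1\theta\Bigr).
\]
Then $r\Omega+\Omega_0=\pi/2$. The set $S$ is $\Delta$-separated and is a disjoint union of $L$-separated sets $T_1,\dots,T_r$. Below, $c_1,c_2,\dots$ are positive constants depending only on $\rho$ and $p$. Write $\norm{v}_\Omega^2=\sum_{s,t}v_sv_tk_\Omega(s-t)$. This is the mean of $\abs{V(\om)}^2$ over $\abs{\om}\le\Omega$.

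We first treat one $L$-separated set $T$. Let $R_T$ be the Schur complement of the kernel $k_\Omega$ with respect to $T$. Then $0\mle R_T\mle k_\Omega$, and $R_T$ vanishes when either argument is in $T$. We claim
\begin{equation}\label{eq:RT}
R_T(t,t)\ge c_1\min\{1,\dist(t,T)/L\}^2 .
\end{equation}
To prove this, rescale so that $L=1$, and let $t\notin T$. As in \eqref{eq:v}, $R_T(t,t)=\norm{v}_\Omega^2$ for some $v$ supported on $T\cup\{t\}$ with $v_t=1$. Let $T'$ be the set of points of $T$ at distance less than $1$ from $t$. It has at most $3^p$ points. Put $\Omega'=(1+\theta)\pi\kappa/2$ and $\eta=\min\{1,(\Omega-\Omega')/3^p\}$, and define
\[
f(z)=\prod_{s\in T'}\sin\Bigl(\eta\,\frac{(z-s)\cdot(t-s)}{\abs{t-s}}\Bigr).
\]
This is a sum of exponentials whose frequencies have norm at most $\Omega-\Omega'$ and whose coefficients have absolute sum at most $1$. Hence $\norm{fv}_{\Omega'}^2\le(\Omega/\Omega')^p\norm{v}_\Omega^2$. The product $fv$ is supported on the $1$-separated set $(T\setminus T')\cup\{t\}$, so (I1) gives $\norm{fv}_{\Omega'}^2\ge c_2f(t)^2$. At most one point of $T'$ is at distance less than $1/2$ from $t$. Therefore $f(t)\ge(\eta/4)^{3^p}\min\{1,\dist(t,T)\}$, which proves \eqref{eq:RT}.

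Now fix a point $t$, and let $R_0$ be the Schur complement of $k_{\Omega_0}$ with respect to $\{t\}$. Applying \eqref{eq:RT} with $\theta\pi\kappa/\Omega_0$ in place of $L$ gives $R_0(s,s)\ge c_3\min\{1,\abs{s-t}\}^2$.

We next multiply these kernels entrywise. The function $k_\Omega^rk_{\Omega_0}$ is the Fourier transform of a probability density. That density is supported in the ball of radius $\pi/2$, and it is bounded by the reciprocal volume of the ball of radius $\Omega_0$. Hence
\begin{equation}\label{eq:dom}
k_\Omega^r\,k_{\Omega_0}\mle(1-1/\theta)^{-p}\,P .
\end{equation}
By the Schur product theorem, the kernel $G_i=k_\Omega R_0\prod_{j\ne i}R_{T_j}$ satisfies $G_i\mle k_\Omega^rk_{\Omega_0}$. On $S\cup\{t\}$, it vanishes outside $T_i\times T_i$. On $T_i$, (I1) and the Schur product theorem give $G_i\mge c_0\Diag(G_i)$. Define
\[
\mu(s)=\prod_{j:\,s\notin T_j}\min\{1,\dist(s,T_j)/L\}.
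\]
Combining these facts with \eqref{eq:RT} and \eqref{eq:dom}, and averaging over $i$, we find that every $v$ supported on $S\cup\{t\}$ satisfies
\begin{equation}\label{eq:w1}
v\tr Pv\ge c_4^r\sum_{s\in S}\mu(s)^2\min\{1,\abs{s-t}\}^2v_s^2 .
\end{equation}
Replacing $R_0$ by $k_{\Omega_0}$ gives, for $v$ supported on $S$,
\begin{equation}\label{eq:w2}
v\tr Pv\ge c_4^r\sum_{s\in S}\mu(s)^2v_s^2 .
\end{equation}
Using the kernel $k_{\Omega_0}\prod_jR_{T_j}$ instead gives, for $t\notin S$ and $v$ supported on $S\cup\{t\}$,
\begin{equation}\label{eq:w3}
v\tr Pv\ge c_4^r\,\mu(t)^2v_t^2 .
\end{equation}

It remains to bound $\mu$. Let $s\in S$, and let $t$ satisfy $\dist(t,S)\ge\Delta$. In any dimension, $\mu(s)\ge(\Delta/L)^{r-1}$ and $\mu(t)\ge(\Delta/L)^r$. For $p=1$, the $m$-th nearest other spike is at distance at least $m\Delta/2$. Since $L=2\rho r$ and $(r-1)!/r^{r-1}=r!/r^r\ge\mathrm{e}^{-r}$,
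\[
\mu(s)\ge(r-1)!\Bigl(\frac{\Delta}{2L}\Bigr)^{r-1}\ge c_5^r\Delta^{r-1},\qquad
\mu(t)\ge r!\Bigl(\frac{\Delta}{2L}\Bigr)^{r}\ge c_5^r\Delta^{r}.
\]

For sufficiently small $c$, \eqref{eq:w2} now gives $P_S\mge\alpha I$, and \eqref{eq:w1} gives (b). Applying (I2) to each $T_i$ and using the triangle inequality gives $P_S\mle rC_0I$, which completes (a). If $b=1$, every grid point outside $S$ is at distance at least $\Delta$ from $S$. Averaging \eqref{eq:w1} and \eqref{eq:w3} then gives (c).
\end{proof}

\subsection{Proof of Theorem \ref{thm:fine}}
\label{app:fine}

\begin{proof}
Take $E$ and $d$ as in the proof of Theorem~\ref{thm:general}, and use the notation of the proof of Lemma~\ref{lem:key}. By \eqref{eq:eps}, $\eps^2\le8\norm{w}_2^2$. Put $\Delta=b/M$. For $\abs{\xi}\le2\pi/b$, let $\varphi(t)=\mathrm{e}^{\mathrm{j}\xi t}$ and
\[
J(\xi)=\varphi^*(P\circ P\circ E)\varphi .
\]
Take the inner product of the right inequality in \eqref{eq:split} with $\diag(\varphi)^*(P\circ E)\diag(\varphi)$. Together with \eqref{eq:off}, this gives
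\[
J(\xi)\le\sum_i[\varphi f_i]^2+\beta\sum_{s\in S}[\varphi\ell_s]^2\le\beta A+\beta\sum_{s\in S}[\varphi\ell_s]^2 .
\]
Write $\varphi\ell_s=\varphi(s)\ell_s+(\varphi-\varphi(s))\ell_s$. The second term vanishes on $S$, so
\[
\sum_{s\in S}[\varphi\ell_s]^2\le2B+2\beta\sum_{t\notin S}E_{tt}\sum_{s\in S}\abs{\varphi(t)-\varphi(s)}^2\ell_s(t)^2 .
\]
We have $\abs{\varphi(t)-\varphi(s)}\le(2\pi/\Delta)\min\{1,\abs{t-s}/M\}$. By Lemma~\ref{lem:eig}(b) and \eqref{eq:v}, the inner sum is at most $4\pi^2R_{tt}/(\alpha\Delta^2)$. Hence, by \eqref{eq:AB},
\[
J(\xi)\le\beta A+2\beta B+\frac{8\pi^2\beta^2}{\alpha\Delta^2}A\le\frac{80\beta^2\eps^2}{\alpha^2\Delta^2}.
\]

On the other hand, $E\mge dd\tr$ and \eqref{eq:tri} give $J(\xi)\ge\int\abs{D(\om-\xi)}^2\Lambda_M(\om)\,d\om$. The probability density $\Lambda_M$ is supported in $[-\pi/b,\pi/b]$. Integrating over $\abs{\xi}\le2\pi/b$, we obtain
\[
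\frac b{2\pi}\int_{-\pi/b}^{\pi/b}\abs{D(\om)}^2d\om\le2\sup_\xi J(\xi)\le\frac{1280\,\beta^2}{\alpha^2\Delta^2}\norm{w}_2^2 .
\]
Substituting \eqref{eq:param} proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}
\label{app:local}

\begin{proof}
Let $z\in\RR^K$ belong to $\Sigma(r,L)$. Since $L\ge2\sqrt\rho\,rM'$, Lemma~\ref{lem:eig} shows that its support is admissible, with $\gamma\ge\alpha/M'^2$. Let $Z\in\cone$ with $Z\mge uu\tr$, and define $E$ by \eqref{eq:E} with $z$ in place of $x$. Lemma~\ref{lem:key} gives $\ip{P\circ P}{E}\ge2\tau\trace E$, that is, $\ip{Q}{E}\ge\tau\trace E$. With $z=0$, this shows that the minimum defining $\psi_K$ is attained. In general it gives
\begin{equation}\label{eq:growth}
2\psi_K(u)+(u-z)\tr Q(u-z)\ge\tau\norm{u-z}_2^2 .
\end{equation}
Taking $u=z$ gives $\psi_K(z)\ge0$. Since $Z=zz\tr$ is feasible, $\psi_K(z)=0$. As in Theorem~\ref{thm:convex}, the function $\psi_K(u)+\half u\tr Qu$ is convex.

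We now choose the window. Put $\eta=1-\rho^{-1/2}$, $n_0=\lceil2M/\eta\rceil$, and $m=\lceil\log_2(n_0/\tau)\rceil$. Let $\chi$ be the $m$-fold convolution of a constant sequence of length $n_0$, scaled to unit energy. Its length satisfies $K\le mn_0\le CrM\log(2M)$. For $\eta\pi/M\le\abs{\om}\le\pi$, its Fourier transform satisfies
\begin{equation}\label{eq:leak}
\abs{\hat\chi(\om)}^2\le\hat\chi(0)^2\Bigl(\frac{\pi}{n_0\abs{\om}}\Bigr)^{2m}\le K4^{-m}\le n_02^{-m}\le\tau .
\end{equation}
By \eqref{eq:tri} and Parseval's identity, every $u\in\RR^N$ satisfies
\[
\sum_n(W_nu)\tr Q\,W_nu=\frac1{2\pi}\int_{-\pi}^{\pi}G(\om)\abs{U(\om)}^2d\om,\qquad
G(\om)=\int\Lambda_{M'}(\nu)\abs{\hat\chi(\nu-\om)}^2d\nu-\tau .
\]
We have $G\le2M'$ everywhere. Since $\pi/M-\pi/M'=\eta\pi/M$, \eqref{eq:leak} gives $G(\om)\le0$ for $\pi/M<\abs{\om}\le\pi$. Thus $\lam G(\om)\le\half\abs{H(\om)}^2$ at all frequencies, and
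\begin{equation}\label{eq:budget}
\lam\sum_n(W_nu)\tr Q\,W_nu\le\half\norm{Hu}_2^2 .
\end{equation}
It follows that $F_K$ is a convex quadratic function plus a sum of convex functions.

Finally, let $x\in\Sigma(r,L)$ and $d=u-x$. Each $W_nx$ lies in $\Sigma(r,L)$, so $2F_K(x)=\norm{w}_2^2$. Sum \eqref{eq:growth} over the windows and use \eqref{eq:budget}:
\[
2F_K(u)\ge\norm{w-Hd}_2^2-\half\norm{Hd}_2^2+\lam\tau\norm{d}_2^2\ge\lam\tau\norm{d}_2^2-\norm{w}_2^2 .
\]
So $F_K$ is coercive, and each minimizer satisfies $\norm{\hat x-x}_2^2\le2\norm{w}_2^2/(\lam\tau)$. Substituting the value of $\tau$ gives \eqref{eq:goal}.
\end{proof}

\end{document}
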